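\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\fP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tG}{\widetilde G}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exceptional starting points for SDEs with a quasi-concave scalar volatility controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
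\maketitle

\begin{abstract}
We ask whether the feedback controllers of Di Persio and Kuchling can be run on a prescribed Brownian motion. We consider $dX=f(X)dt+\sqrt{2u(t,X)}\,dW$ in $\R^d$, where $f$ is bounded and measurable, $0<\gamma_1\le u\le\gamma_2$ and $\Delta u\le\gamma_3$. For $d=2$, there is a pathwise unique strong solution from every starting point. For $d\ge3$, this holds outside a set of Hausdorff dimension at most $d-2-\delta$, where $\delta>0$ depends only on $d$ and $\gamma_2/\gamma_1$. The number $d-2$ is optimal: for $f=0$, every compact set of Assouad dimension less than $d-2$ is the exceptional set of some controller once $\gamma_2/\gamma_1$ is large enough.
\end{abstract}

\section{Introduction}
This article concerns the state equation of the optimal control problem
\begin{equation}\label{oc}
 \text{minimise }\ \E\Big[\int_0^T g(X_t)+h(u(t,X_t))\,dt\Big]+\E g_0(X_T)
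\end{equation}
subject to
\begin{equation}\label{sde}
 dX_t=f(X_t)\,dt+\sqrt{2u(t,X_t)}\,dW_t,\qquad X_0=x_0\in\R^d.
\end{equation}
Here $f\colon\R^d\to\R^d$ is bounded and Borel, and the controller belongs to
\[
 \cU=\{u\in L^\infty((0,T)\times\R^d)\colon \gamma_1\le u\le\gamma_2,\ \Delta u\le\gamma_3\text{ in the sense of distributions}\},
\]
where $0<\gamma_1<\gamma_2$ and $\gamma_3\ge0$. This is the linear problem of Di Persio and Kuchling \cite{DK} with $a_{ij}=\delta_{ij}$. They call the elements of $\cU$ quasi-concave, and they obtain an optimal controller for initial densities in $L^1\cap L^2$ by passing to the Fokker-Planck equation.

The way back from the Fokker-Planck equation only leads to a weak solution of \eqref{sde}. A feedback, however, is meant to act on a system whose noise is given, and the state should then be a function of that noise. We therefore ask how large the set
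\[
 \Sigma(u)=\{x_0\in\R^d\colon \eqref{sde}\text{ has no strong solution}\}
\]
can be. For $d=1$, the controllers are uniformly Lipschitz in $x$ and $\Sigma(u)$ is empty by \cite{Zv}. For $d\ge2$, they may be discontinuous in $x$ on a dense set, and they have no regularity in $t$.

The answer depends on the dimension and on the ratio $\kappa=\gamma_2/\gamma_1$. Uniqueness in law always holds (Proposition \ref{prop:weak}). Theorem \ref{thm:upper} shows that $\Sigma(u)$ is empty if $d=2$, if $u$ does not depend on time, or if $\kappa$ is close to $1$. For $d\ge3$, it also gives
\[
 \dim_H\Sigma(u)\le d-2-\delta(d,\kappa),\qquad\delta(d,\kappa)>0,
\]
for all $u\in\cU$. In particular, the optimal controllers of \cite[Theorem 2.5]{DK} for $a_{ij}=\delta_{ij}$ produce strong solutions (Remark \ref{rem:law}). Conversely, let $d\ge3$ and $f=0$. By Theorem \ref{thm:lower}, any given compact set of Assouad dimension less than $d-2$ equals $\Sigma(u)$ for some $u\in\cU$ if $\kappa$ is large. So the supremum of $\dim_H\Sigma(u)$ over $\cU$ is less than $d-2$ for each $\kappa$, and tends to $d-2$ as $\kappa\to\infty$.

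Let us compare this with earlier work. Strong solvability for bounded drift and Lipschitz elliptic diffusion is due to Zvonkin and Veretennikov \cite{Zv,Ve}. Sobolev diffusion coefficients were treated by Zhang \cite{Zh} and by Champagnat and Jabin \cite{CJ}, who need only a square integrable gradient when the marginal densities are bounded. For a fixed starting point and a diffusion coefficient $\sigma$ of scaling-critical regularity, the closest results are those of Krylov \cite{Kr1,Kr2}, Boutiah and Kinzebulatov \cite{BK}, and Luo and Zhao \cite{LZ}. They allow matrix-valued $\sigma$, but require a small Morrey norm or a small form bound of $\nabla\sigma$. The case of $\kappa$ close to $1$ belongs to that regime. Our other positive results need no smallness, and uniqueness holds among all solutions.

On the negative side, the example of Zvonkin and Krylov (see \cite[Example 1]{BK}) relies on a field of rotation matrices, a mechanism that a positive scalar coefficient does not have. For additive noise and singular drift, weakly unique equations without strong solutions were constructed by Hess-Childs and Rowan \cite{HR} and, for drifts in $L^\infty_tL^d_x$, in \cite{LZ}. As in those two works, we separate trajectories on all scales near $t=0$. When the prescribed set is a point, our example has no drift and satisfies $\nabla\sigma\in L^\infty_tL^d_x$.

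The proofs use the constraint on $\Delta u$ in three ways. First, the Laplacian of a solution of the backward equation solves the time-reversed Fokker-Planck equation, for which the constraint gives local bounds. Second, $u(t,\cdot)$ is, up to a constant, the bounded potential of a measure. At an exceptional point, this measure must be large at distance $\sqrt t$ for a positive proportion of the dyadic times $t$, and a counting argument bounds the number of such points. Third, for $d\ge3$ the function $|x|^{2-d}$ is locally integrable, while its square root has infinite Dirichlet integral near $0$. Moving a truncation of it quickly produces arbitrarily strong stretching at bounded mean volatility.

The article is organised as follows. Section \ref{sec:upper} contains the positive results and Section \ref{sec:lower} the construction. The Appendix states the classical theorems that we use. We do not treat variable $a_{ij}$ or density-dependent coefficients, and we do not claim that the controllers of Section \ref{sec:lower} are optimal for \eqref{oc}.

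\subsubsection*{Notation}
We write $\sigma=\sqrt{2u}$, and $B(x,r)$ is the open ball. The operators $\nabla$, $D^j$ and $\Delta$ act on space variables. The space $W^{1,2}_p$ consists of all $v$ with $v,\partial_tv,\nabla v,D^2v\in L^p(\R^{1+d})$.

A solution of \eqref{sde} is a pair $(X,W)$ on a filtered probability space satisfying the usual conditions. It is strong if $X$ is adapted to the completed filtration of $W$. We use a Borel version of $u$ with values in $[\gamma_1,\gamma_2]$. By Theorem \ref{thm:krylov}, the choice of version is irrelevant.

\section{Strong solutions: The size of the exceptional set}\label{sec:upper}
\subsection{Setup}
The goal of this section is the following theorem.

\begin{Theorem}\label{thm:upper}
Let $d\ge2$, let $f$ be bounded and Borel, and let $u\in\cU$. Pathwise uniqueness holds for \eqref{sde} at every $x_0\notin\Sigma(u)$. Moreover:
\begin{enumerate}
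\item[(i)] If $d=2$, then $\Sigma(u)=\emptyset$.
\item[(ii)] If $d\ge3$, then $\dim_H\Sigma(u)\le d-2-\delta$ for some $\delta=\delta(d,\kappa)\in(0,\frac12]$.
\item[(iii)] If $u(t,\cdot)$ converges in $L^\infty(\R^d)$ as $t\downarrow0$, then $\Sigma(u)=\emptyset$.
\item[(iv)] There is $\kappa_d>1$, depending only on $d$, such that $\Sigma(u)=\emptyset$ if $\kappa\le\kappa_d$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:law}
Suppose that $X_0$ is random and that its law does not charge Borel sets of dimension less than $d-2$. Conditioning on $X_0$ gives pathwise uniqueness, so Theorems \ref{thm:krylov} and \ref{thm:yw} give a strong solution for every $u\in\cU$. This covers all absolutely continuous laws. By Frostman's energy criterion, it also covers all laws in the pivot space $H^{-1}(\R^d)$ of \cite{DK}.
\end{Remark}

Replacing $X_t$ by $\ell^{-1}X_{\ell^2t/\gamma_1}$ only dilates $\Sigma(u)$. Taking $\ell$ small, we may assume in this section that
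\[
 \gamma_1=1,\qquad\gamma_2=\kappa,\qquad\gamma_3\le\kappa-1,\qquad T\ge1.
\]
We set $M=2(\kappa-1)$. Constants $C$ depend only on $d$ and $\kappa$, and stay bounded as $\kappa\downarrow1$. Extend $u$ by $1$ for $t\notin(0,T)$, and let $u_n$ be its space-time mollifications. They satisfy $1\le u_n\le\kappa$ and $\Delta u_n\le\gamma_3$, and they converge to $u$ a.e.

\subsection{Weak well-posedness of the state system \eqref{sde}}

\begin{Lemma}\label{lem:mean}
Let $\lambda\ge\gamma_3$, and let $q$ be a smooth solution of $\partial_tq=\Delta(u_nq)-\lambda q$ near the closure of $Q=(t-r^2,t)\times B(x,r)$. Then
\[
 |q(t,x)|\le Cr^{-d-2}\int_Q|q|.
\]
The same holds with time reversed.
\end{Lemma}
\begin{proof}
For $p\ge2$, the product rule gives
\[
 \partial_t|q|^p+p(p-1)u_n|q|^{p-2}|\nabla q|^2=\Delta(u_n|q|^p)+\big((p-1)\Delta u_n-p\lambda\big)|q|^p.
\]
The last term is nonpositive. Hence $w=|q|^{p/2}$ satisfies $\partial_tw^2+2|\nabla w|^2\le\Delta(u_nw^2)$. Multiply by $\chi^2$, where $\chi$ is smooth and vanishes near the parabolic boundary of $Q$, and move both derivatives onto $\chi^2$. This gives
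\[
 \sup_s\int(\chi^2w^2)(s,y)\,dy+\int_Q\chi^2|\nabla w|^2\le2\int_Q\big(|\partial_t\chi^2|+\kappa|\Delta\chi^2|\big)w^2 .
\]
These inequalities, for all $p\ge2$, are the only property of $q$ used in Moser's proof of the mean value inequality, which then holds with every positive exponent; see \cite[Section 5.2]{SC}.
\end{proof}

\begin{Proposition}\label{prop:weak}
For every $x_0$, Equation \eqref{sde} has a solution, the law of $(X,W)$ is unique, and $(X,W)$ is independent of $\cF_0$. The solution $X^0$ for $f=0$ has marginal densities
\begin{equation}\label{gauss}
 \rho(t,y)\le Ce^{\gamma_3t}\,t^{-d/2}\exp\Big(-\frac{|y-x_0|^2}{Ct}\Big).
\end{equation}
The laws of $X$ and $X^0$ are equivalent, and the total variation distance of their restrictions to $[0,s]$ tends to $0$ as $s\downarrow0$.
\end{Proposition}
\begin{proof}
Existence follows from Theorem \ref{thm:krylov}. Let first $f=0$. For $\phi\in C_c^\infty(\R^d)$ and $t\le T$, let $v_n$ be the bounded solution of
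\[
 \partial_sv_n+u_n\Delta v_n=0\ \text{ on }[0,t]\times\R^d,\qquad v_n(t)=\phi.
\]
It has bounded derivatives of all orders, and $q_n=\Delta v_n$ solves $\partial_sq_n+\Delta(u_nq_n)=0$. The zero order coefficient of this equation is $\Delta u_n\le\gamma_3$, so the maximum principle gives $|q_n|\le e^{\gamma_3T}\|\Delta\phi\|_\infty$. For any solution and $s\le t$, It\^o's formula yields
\begin{equation}\label{duality}
 \E[\phi(X_t)\mid\cF_s]-v_n(s,X_s)=\E\Big[\int_s^t\big((u-u_n)q_n\big)(r,X_r)\,dr\Bigm|\cF_s\Big].
\end{equation}
The right-hand side tends to $0$ in $L^1$ by Theorem \ref{thm:krylov} and dominated convergence. By induction on the number of times, this determines the finite-dimensional distributions of $X$.

Let $X^n$ be the driftless diffusion with coefficient $u_n$, and $\rho_n$ its density. Lemma \ref{lem:mean} for $e^{-\gamma_3t}\rho_n$ and $r=\sqrt t/2$ gives
\[
 \rho_n(t,y)\le Ce^{\gamma_3t}t^{-d/2}\sup_{s\le t}\fP\big(|X^n_s-y|\le\sqrt t\big).
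\]
So $\rho_n$ satisfies \eqref{gauss} by the exponential martingale inequality. Since $v_n(0,x_0)=\int\phi\,\rho_n(t)$, the bound passes to the limit by \eqref{duality} with $s=0$.

As $f/\sigma$ is bounded, Girsanov's theorem gives uniqueness of the law of $X$ for general $f$, and also the last assertion. The identity $W=\int\sigma^{-1}(dX-f\,dt)$ gives uniqueness of the joint law. Finally, conditioning on an event in $\cF_0$ of positive probability produces another solution, and hence does not change the law of $(X,W)$.
\end{proof}

Although $u$ is discontinuous, Lemma \ref{lem:mean} also allows us to construct Zvonkin's transformation \cite{Zv}.

\begin{Lemma}\label{lem:zvonkin}
Let $p=2d+2$ and let $b\colon\R^{1+d}\to\R^d$ be bounded and Borel with compact support. For large $\lambda$, there is an $\R^d$-valued $v\in W^{1,2}_p$ such that
\[
 \partial_tv+u\Delta v+b\cdot\nabla v-\lambda v=-b,\qquad\|\nabla v\|_\infty\le\tfrac12.
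\]
\end{Lemma}
\begin{proof}
Let $\lambda\ge1+\gamma_3$, $v\in W^{1,2}_2$ and $F=\partial_tv+u_n\Delta v-\lambda v$. Then
\[
 \int F\Delta v=\int u_n|\Delta v|^2+\lambda\int|\nabla v|^2,
\]
so $\|\Delta v\|_2\le\|F\|_2$. Since $(\partial_t+\Delta-\lambda)v=F+(1-u_n)\Delta v$, the whole $W^{1,2}_2$-norm of $v$ is controlled by $\|F\|_2$. By the method of continuity along $1+s(u_n-1)$, $s\in[0,1]$, every $F\in L^2$ arises from a unique $v$. Thus $\cS F=\Delta v$ defines a contraction on $L^2$.

On an open set where $F$ vanishes, $q=\cS F$ is smooth and solves $\partial_tq+\Delta(u_nq)-\lambda q=0$. By Lemma \ref{lem:mean}, Theorem \ref{thm:shen} applies to $\cS$, uniformly in $n$ and $\lambda$. Letting $n\to\infty$, we obtain
\[
 \|\Delta v\|_p\le C\|\partial_tv+u\Delta v-\lambda v\|_p
\]
for $v\in C_c^\infty(\R^{1+d})$, and by density for $v\in W^{1,2}_p$. The $L^p$-estimates for the heat equation now give
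\[
 \|v\|_{W^{1,2}_p}+\lambda^{\frac12-\frac{d+2}{2p}}\|\nabla v\|_\infty\le C\|\partial_tv+u\Delta v-\lambda v\|_p.
\]
The exponent of $\lambda$ is positive, so $\|b\cdot\nabla v\|_p\le\|b\|_p\|\nabla v\|_\infty$ can be absorbed for large $\lambda$. The method of continuity along $(1+s(u-1),sb)$ produces $v$, and $\|\nabla v\|_\infty\to0$ as $\lambda\to\infty$.
\end{proof}

\subsection{The controller as a potential}
After changing $u$ on a null set of times, the distribution
\[
 \nu_t=(1-\Delta)\big(u(t,\cdot)-1+\gamma_3\big)=(u-1)+(\gamma_3-\Delta u)
\]
is a nonnegative measure for every $t$. It depends measurably on $t$. Let $G$ be the kernel of $(1-\Delta)^{-1}$ and put $\tG=|\nabla G|$. We have $\tG(x)\le C|x|^{1-d}e^{-|x|/2}$. On bounded sets, $G$ is comparable to $|x|^{2-d}$ for $d\ge3$, and to $1+\log_+(1/|x|)$ for $d=2$.

Since $G*\nu_t=u(t,\cdot)-1+\gamma_3$ a.e., lower semicontinuity gives $G*\nu_t\le M$ everywhere. It follows that for all $x\in\R^d$ and $L\ge1$,
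\begin{equation}\label{wiener}
 \sum_{j\ge0}2^{j(d-2)}\nu_t\big(B(x,L2^{-j})\big)\le C_LM,
\end{equation}
where $C_L$ depends only on $d$ and $L$. In particular, $\nu_t(B(x,r))\le CMr^{d-2}$ for $r\le2$.

Define $H(t,\cdot)=\tG*\nu_t$. The radial profile of $G$ is decreasing, and it is convex because $G''=G-\frac{d-1}{r}G'$. Hence $|G(x)-G(y)|\le|x-y|(\tG(x)+\tG(y))$. As $u\ge1$, we get
\begin{equation}\label{lip}
 |\sigma(t,x)-\sigma(t,y)|\le|u(t,x)-u(t,y)|\le|x-y|\big(H(t,x)+H(t,y)\big)
\end{equation}
whenever $(t,x)$ and $(t,y)$ lie outside a fixed Lebesgue null set.

\begin{Lemma}\label{lem:energy}
If $L\ge1$ and $L\sqrt t\le1$, then
\[
 t\,\E H(t,X_t^0)^2\le CM\Big(t^{1-d/2}\,\nu_t\big(B(x_0,L\sqrt t)\big)+ML^{-2}\Big).
\]
Moreover, $\E\int_\eps^TH(t,X_t^0)^2dt<\infty$ for every $\eps>0$.
\end{Lemma}
\begin{proof}
The bound on $\tG$ and the composition estimate for Riesz kernels give $\tG*\tG\le C(G+e^{-|\cdot|/4})$, so $\tG*\tG*\nu_t\le CM$. For every ball $B$, we deduce
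\begin{equation}\label{near}
 \|\tG*(\nu_t|_B)\|_2^2=\int_B\tG*\tG*(\nu_t|_B)\,d\nu_t\le CM\nu_t(B).
\end{equation}
Summing the bound $\nu_t(B(x,r))\le CMr^{d-2}$ over dyadic annuli, and using the exponential decay beyond distance $1$, we also have
\begin{equation}\label{far}
 \int_{|x-y|\ge r}\tG(x-y)\,\nu_t(dy)\le CM/r\qquad(r\le1).
\end{equation}
Splitting $\nu_t$ at $B(y,2r)$, these two estimates give
\begin{equation}\label{morrey}
 \int_{B(y,r)}H(t,x)^2dx\le CM^2r^{d-2}\qquad(y\in\R^d,\ r\le1).
\end{equation}
Together with \eqref{gauss}, this proves the second assertion.

Now let $r=\sqrt t$ and $B=B(x_0,Lr)$. On $B(x_0,Lr/2)$, we have $H\le\tG*(\nu_t|_B)+CM/(Lr)$ by \eqref{far}. By \eqref{gauss} and \eqref{near}, this ball contributes at most $CMr^{-d}\nu_t(B)+CM^2(Lr)^{-2}$ to $\E H(t,X_t^0)^2$. Cover its complement by balls of radius $r$ with bounded overlap. By \eqref{morrey} and the Gaussian decay in \eqref{gauss}, they contribute at most $CM^2(Lr)^{-2}$.
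\end{proof}

\subsection{Existence of a strong solution}
For a path $X$ and a starting point $x_0$, set
\[
 \cE_\eps(X)=\int_\eps^TH(t,X_t)^2dt,\qquad\Lambda(x_0)=\liminf_{\eps\downarrow0}\frac{\E\,\cE_\eps(X^0)}{|\log\eps|}.
\]
The usual Gronwall argument, as in \cite{Zh}, needs $\cE_0(X)<\infty$. Here a slow logarithmic divergence is allowed, because two solutions are only of order $\sqrt\eps$ apart at time $\eps$.

\begin{Proposition}\label{prop:criterion}
If $\Lambda(x_0)<c_d:=(1152\,d)^{-1}$, then $x_0\notin\Sigma(u)$.
\end{Proposition}
\begin{proof}
Let $\Pi_w$ be the conditional law of $X$ given $W=w$. Let $X,Y$ be the two solutions of Theorem \ref{thm:yw}, which are conditionally independent given $W$. By Lemma \ref{lem:energy} and the equivalence of laws, $\cE_\eps(X)$ and $\cE_\eps(Y)$ are a.s.\ finite.

\textbf{Step 1: A supermartingale.} Fix $R>|x_0|$, and let $\tau$ be the first time at which $X$ or $Y$ leaves $B(0,R)$. Take $v$ from Lemma \ref{lem:zvonkin} with $b=f1_{[0,T]\times B(0,R)}$, and set
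\[
 Z_t=X_t+v(t,X_t)-Y_t-v(t,Y_t).
\]
Then $\frac12|X-Y|\le|Z|\le\frac32|X-Y|$. Up to time $\tau$, Theorem \ref{thm:krylov} gives
\[
 dZ=\lambda\big(v(t,X)-v(t,Y)\big)dt+\big([\sigma(I+\nabla v)](t,X)-[\sigma(I+\nabla v)](t,Y)\big)dW.
\]
The function $\nabla v$ satisfies an inequality of the form \eqref{lip}, with $H$ replaced by a multiple $H_1$ of the spatial maximal function of $|D^2v|$. Since $H_1^2\in L^{d+1}$, it is integrable along $X$ and $Y$ by Theorem \ref{thm:krylov}. By the same theorem, the exceptional null sets in these inequalities are a.s.\ avoided for a.e.\ $t$. The squared Hilbert-Schmidt norm of $I+\nabla v$ is at most $9d/4$. Therefore the drift of $|Z|^2$ is at most $a_t|Z|^2$, where
\[
 a_t=36d\big(H(t,X_t)^2+H(t,Y_t)^2\big)+a_t',\qquad a'\ge0,\qquad\Xi:=\int_0^Ta'_t\,dt<\infty\ \text{ a.s.}
\]
Consequently,
\begin{equation}\label{super}
 |Z_{t\wedge\tau}|^2\exp\Big(-\int_\eps^ta_s\,ds\Big),\qquad\eps\le t\le T,
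\end{equation}
is a nonnegative supermartingale. Its initial expectation is $O(\eps)$.

\textbf{Step 2: $\fP(X=Y)>1/2$.} With probability $1-O(\eps^{1/4})$, the process \eqref{super} stays below $\eps^{3/4}$. If in addition $\cE_\eps(X)$ and $\cE_\eps(Y)$ are at most $|\log\eps|/(144d)$, then $|Z_{t\wedge\tau}|^2\le\eps^{1/4}e^{\Xi}$ on $[\eps,T]$. Letting $\eps\to0$ and then $R\to\infty$, we find
\[
 \fP(X\ne Y)\le2\liminf_{\eps\downarrow0}\fP\Big(\cE_\eps(X)>\frac{|\log\eps|}{144d}\Big).
\]
For fixed $s>0$, the probability that $\cE_s(X)>|\log\eps|/(288d)$ tends to $0$. The remainder $\cE_\eps(X)-\cE_s(X)$ depends only on the path on $[0,s]$. By Proposition \ref{prop:weak}, we may replace $X$ by $X^0$ in it, with an error in probability that vanishes as $s\downarrow0$, uniformly in $\eps$. Markov's inequality then gives $\fP(X\ne Y)\le576\,d\,\Lambda(x_0)<1/2$.

\textbf{Step 3: A zero-one argument.} Put
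\[
 \xi=\Pi_W(\{X\}),\qquad\xi_\eps=\Pi_W(\{y\colon y=X\text{ on }[0,\eps]\}).
\]
A nonnegative supermartingale that starts at $0$ stays there. So \eqref{super} shows that $X=Y$ a.s.\ on the event that they agree on $[0,\eps]$. This means that $\E\xi_\eps=\E\xi$, and since $\xi\le\xi_\eps$, we get $\xi=\xi_\eps$ a.s.

By Theorem \ref{thm:yw}, $\xi_\eps$ is $\cF_\eps$-measurable. Hence $\xi$ is measurable with respect to $\cF_{0+}=\cF_0$. It is also a function of $(X,W)$, so it is a.s.\ constant by Proposition \ref{prop:weak}. The constant is $\fP(X=Y)>1/2$. Thus $\Pi_W$ is a.s.\ carried by atoms of mass greater than $1/2$, which makes it a Dirac mass. The solution is therefore strong.
\end{proof}

It remains to count the points at which $\Lambda\ge c_d$. Fix $L\in\N$ and put $N=(2L+1)^d$. Let $\cD_j$ be the family of half-open dyadic cubes of side $2^{-j}$, and let $Q_j(x)\in\cD_j$ be the one containing $x$. For a dyadic cube $Q$, write $Q^j$ for its ancestor in $\cD_j$, and $Q^*$ for the concentric cube with $2L+1$ times its side. With $I_k=(4^{-k-1},4^{-k}]$, define
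\[
 m_k(Q)=\frac{2^{j(d-2)}}{\log4}\int_{I_k}\nu_t(Q^*)\,\frac{dt}{t}\qquad(Q\in\cD_j,\ k\ge1).
\]
By \eqref{wiener}, there is $A=A(d,\kappa,L)$ such that
\begin{equation}\label{budget}
 \sum_{j\ge0}m_k(Q_j(x))\le A\qquad\text{for all }k\text{ and }x.
\end{equation}
Each point lies in $N$ of the cubes $Q^*$, $Q\in\cD_k$. Hence, for $j<k$ and $P\in\cD_j$,
\begin{equation}\label{children}
 \sum_{Q\in\cD_k,\ Q\subset P}m_k(Q)\le N2^{(k-j)(d-2)}m_k(P).
\end{equation}
A single use of \eqref{children} leads to the exponent $d-2$. To improve on it, we iterate \eqref{children} along a sparse random set of scales.

\begin{Lemma}\label{lem:count}
Let $\eta\in(0,1)$ and $Q_0\in\cD_0$. For $Q\in\cD_n$, put $J(Q)=\{1\le k<n\colon m_k(Q^k)\ge\eta\}$, and let
\[
 \cB_n=\{Q\in\cD_n\colon Q\subset Q_0,\ m_n(Q)\ge\eta,\ \#J(Q)\ge\eta n\}.
\]
There is $\delta=\delta(\eta,N,A)\in(0,\frac12]$ such that $\#\cB_n\le\delta^{-2}2^{n(d-2-\delta)}$ for all $n\ge1$.
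\end{Lemma}
\begin{proof}
Choose $\delta\le1/2$ with $\log\frac{\eta}{NA\delta}\ge1+3/\eta$. For $S=\{k_1<\dots<k_l\}\subset\{1,\dots,n-1\}$, put $k_0=0$, $k_{l+1}=n$ and
\[
 \pi_S(Q)=\prod_{i=1}^{l+1}\frac{m_{k_i}(Q^{k_i})}{N\,m_{k_i}(Q^{k_{i-1}})},\qquad Q\in\cD_n,
\]
where $0/0=0$. Applying \eqref{children} repeatedly, starting from the finest scale, we obtain
\begin{equation}\label{telescope}
 \sum_{Q\in\cD_n,\ Q\subset Q_0}\pi_S(Q)\le2^{n(d-2)}.
\end{equation}

Now let $S$ contain each of $1,\dots,n-1$ independently with probability $\delta$. Fix $Q\in\cB_n$ and write $J=J(Q)$. The event $S\subset J$ has probability at least $(1-\delta)^n\ge e^{-2\delta n}$. On this event, all numerators in $\pi_S(Q)$ are at least $\eta$.

For the denominators, put $y_i=m_{k_i}(Q^{k_{i-1}})/(A\delta)>0$. We use $\log y_i\le\log(1/\delta)$ for $i=1$ and $i=l+1$, and $\log y_i\le y_i$ for the other indices. This gives
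\[
 \log\pi_S(Q)\ge\Big(1+\frac3\eta\Big)\#S-2\log\frac1\delta-\frac1{A\delta}\sum_{j,k\in S,\ j<k}m_k(Q^j).
\]
Conditionally on $S\subset J$, the mean of $\#S$ is $\delta\,\#J$. By \eqref{budget}, the conditional mean of the last sum is at most $\delta^2A\,\#J$. Hence
\[
 \E[\log\pi_S(Q)\mid S\subset J]\ge\frac{3\delta}{\eta}\#J-2\log\frac1\delta\ge3\delta n-2\log\frac1\delta.
\]
By Jensen's inequality, $\E\pi_S(Q)\ge\delta^2e^{\delta n}\ge\delta^22^{\delta n}$. Taking expectations in \eqref{telescope} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If one solution is a function of $W$, then every solution is the same function of its Brownian motion, by uniqueness of the joint law. So pathwise uniqueness holds outside $\Sigma(u)$.

(i) and (ii). Integrating Lemma \ref{lem:energy} over the intervals $I_k$ gives
\[
 \Lambda(x)\le CM\liminf_{n\to\infty}\frac1n\sum_{k=1}^{n-1}m_k(Q_k(x))+CM^2L^{-2}.
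\]
Fix $L=L(d,\kappa)$ such that the last term is at most $c_d/2$. For $x\in\Sigma(u)$, the lower limit is then at least $c_d/(2CM)$ by Proposition \ref{prop:criterion}. Every summand is at most $A$. Hence there is $\eta=\eta(d,\kappa)\in(0,1)$ such that $\{k\colon m_k(Q_k(x))\ge\eta\}$ has lower density greater than $\eta$.

Consequently, each $x\in\Sigma(u)\cap Q_0$ lies in a cube of $\cB_n$ for infinitely many $n$. If $d=2$, Lemma \ref{lem:count} shows that $\cB_n$ is empty for large $n$, which proves (i). If $d\ge3$, it shows that $\sum_n2^{-ns}\#\cB_n<\infty$ for every $s>d-2-\delta$. So $\Sigma(u)$ has zero $s$-dimensional Hausdorff measure for these $s$, which proves (ii).

(iii). The limit $u_{0+}$ satisfies the same constraints, so it defines a measure $\nu_{0+}$ that obeys \eqref{wiener}. Testing $\nu_t-\nu_{0+}=(1-\Delta)(u(t,\cdot)-u_{0+})$ with a cut-off function gives, for $r\le1$,
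\[
 r^{2-d}\nu_t(B(x_0,r))\le r^{2-d}\nu_{0+}(B(x_0,2r))+C\|u(t,\cdot)-u_{0+}\|_\infty.
\]
For $r=L\sqrt t$, both terms tend to $0$ with $t$, the first because the series \eqref{wiener} converges. Lemma \ref{lem:energy} gives $\Lambda(x_0)\le CM^2L^{-2}$ for every $L$. Thus $\Lambda(x_0)=0$, and Proposition \ref{prop:criterion} applies.

(iv). Lemma \ref{lem:energy} with $L=1$ gives $\Lambda\le CM^2=4C(\kappa-1)^2$ everywhere. This is less than $c_d$ if $\kappa$ is close to $1$.
\end{proof}

\section{Failure of strong solvability: The case $d\ge3$}\label{sec:lower}

In this section $d\ge3$ and $f=0$. We prescribe the exceptional set, subject to the following condition.

\medskip\noindent\textbf{Assumption 1.} \emph{The set $K\subset\R^d$ is nonempty and compact. There are $s<d-2$ and $C_K$ such that, for all $0<r\le r'$, every $r$-separated subset of $K$ has at most $C_K(r'/r)^s$ points in any ball of radius $r'$.}
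\medskip

This says that the Assouad dimension of $K$ is less than $d-2$. It holds for finite sets, and for suitable self-similar Cantor sets of any Hausdorff dimension in $(0,d-2)$.

\begin{Theorem}\label{thm:lower}
Let $d\ge3$ and $f=0$, and let $K$ satisfy Assumption 1. There is $\kappa_0=\kappa_0(d,s,C_K)$ with the following property. Whenever $\gamma_2/\gamma_1\ge\kappa_0$, there is $u\in\cU$ such that $u(t,\cdot)$ is smooth and superharmonic for each $t>0$, and
\[
 \Sigma(u)=K.
\]
For every $x_0\in K$, the conditional law of $X_T$ given $W$ a.s.\ has no atoms.
\end{Theorem}

By a linear change of time, we may assume that $\gamma_1=1$. In this section, constants $C$ and $c$ depend only on $d$, $s$ and $C_K$, and further dependence is shown by a subscript.

The difference of two solutions with the same noise is a time-changed Brownian motion, a feature of scalar coefficients already exploited in \cite{WY}. For $d\ge3$ this Brownian motion is transient, so we aim to make its clock run fast.

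\subsection{Construction of the controller}
Let $R\ge1$ and $\alpha\in(0,\frac12]$ be parameters, and put
\[
 U(y)=(\alpha^2+|y|^2)^{1-d/2},\qquad\text{so that}\quad\Delta U=-d(d-2)\alpha^2(\alpha^2+|y|^2)^{-1-d/2}\le0.
\]
For $k\in\mathbb Z$, let $r_k=R2^{-k}$, and let $K_k$ be a maximal $r_k$-separated subset of $K$. For $\zeta\in[-3,3]^d$ and $z\ne0$, define
\begin{gather*}
 u_k(\zeta,x)=1+\sum_{a\in K_k}U\Big(\frac{x-a}{r_k}-\zeta\Big),\qquad\sigma_k=\sqrt{2u_k},\\
 \omega_k(\zeta,x,z)=\frac{|\sigma_k(\zeta,x)-\sigma_k(\zeta,x-z)|^2}{|z|^2}.
\end{gather*}
We write $\langle\cdot\rangle$ for the average over $\zeta\in[-3,3]^d$.

\begin{Lemma}\label{lem:profile}
The following statements hold for all $k$ and $R$.
\begin{enumerate}
\item[(a)] $1\le u_k\le C\alpha^{2-d}$ and $|D_x^j\sigma_k|\le C_{\alpha,j}\,r_k^{-j}$ for $j\ge1$.
\item[(b)] $\langle u_k\rangle\le\bar C$, where $\bar C\ge1$ depends only on $d$, $s$ and $C_K$.
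\item[(c)] For every $\Gamma>0$, there are $\alpha\in(0,\frac12]$ and $\beta>0$, depending only on $\Gamma,d,s,C_K$, such that $\langle\omega_k\rangle(x,z)\ge\Gamma r_k^{-2}$ whenever $\dist(x,K)\le r_k$ and $0<|z|\le\beta r_k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Summation over dyadic annuli and Assumption 1 give, for all $x$,
\begin{equation}\label{sum}
 \sum_{a\in K_k}\Big(1+\frac{|x-a|}{r_k}\Big)^{2-d}\le C\sum_{j\ge0}2^{j(s-d+2)}\le C.
\end{equation}
Since $U(y-\zeta)\le C\alpha^{2-d}(1+|y|)^{2-d}$ and $|D^jU|\le C_{\alpha,j}U$, we obtain (a). Part (b) follows from \eqref{sum} and
\[
 \langle U(y-\zeta)\rangle\le\langle|y-\zeta|^{2-d}\rangle\le C(1+|y|)^{2-d}.
\]

For (c), choose $a_0\in K_k$ with $|x-a_0|\le2r_k$, and put $y=(x-a_0)/r_k-\zeta$. As $\zeta$ ranges over $[-3,3]^d$, the variable $y$ covers $B(0,\frac12)$. For $y$ in this ball and $a\ne a_0$, the argument of the corresponding summand of $u_k$ has modulus at least $|a-a_0|/(2r_k)\ge\frac12$. By \eqref{sum}, these summands and their gradients in $y$ add up to at most $C$, uniformly in $\alpha$. Since $U(y)\ge1$, we have $u_k\le CU(y)$. So for every unit vector $e$,
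\[
 r_k^2|\partial_e\sigma_k|^2=\frac{r_k^2|\partial_eu_k|^2}{2u_k}\ge c\,\frac{|\partial_eU(y)|^2}{U(y)}-C.
\]
Integration gives
\[
 r_k^2\langle|\partial_e\sigma_k|^2\rangle\ge c\int_{B(0,1/2)}\frac{(y\cdot e)^2\,dy}{(\alpha^2+|y|^2)^{1+d/2}}-C\ge c\log\frac1\alpha-C.
\]
Choose $\alpha$ such that the right-hand side is at least $4\Gamma$. For $e=z/|z|$, Taylor's formula and (a) give $\omega_k\ge\frac12|\partial_e\sigma_k|^2-C_\alpha\beta^2r_k^{-2}$. It remains to choose $\beta$ with $C_\alpha\beta^2\le\Gamma$.
\end{proof}

Because $\bar C$ depends on neither $R$ nor $\alpha$, we may fix the parameters in the order
\begin{equation}\label{choice}
 R^2=4(2d+9)\bar C,\qquad\Gamma=16R^4,\qquad\alpha,\beta\text{ as in Lemma \ref{lem:profile}(c)}.
\end{equation}
Let $\kappa_0$ be the resulting upper bound for $u_k$ in Lemma \ref{lem:profile}(a).

Let $\zeta\colon\R\to[-3,3]^d$ be a continuous $1$-periodic curve that maps Lebesgue measure on $[0,1]$ to the uniform distribution. Hilbert's curve, run forwards and then backwards, is an example. Recall that $I_k=(4^{-k-1},4^{-k}]$. For integers $n_k\ge1$ to be chosen below, define
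\begin{equation}\label{controller}
 u(t,x)=u_k(\zeta_k(t),x),\qquad\zeta_k(t)=\zeta\Big(n_k\frac{t-4^{-k-1}}{|I_k|}\Big),\qquad t\in I_k.
\end{equation}
For any choice of the $n_k$, we have $1\le u\le\kappa_0$ and $\Delta u\le0$, so $u\in\cU$. For each $\eps>0$, the function $\sigma$ is Lipschitz in $x$, uniformly in $t\ge\eps$. If $K$ is a point, then also $\|\nabla\sigma(t,\cdot)\|_{L^d}\le\|\nabla U\|_{L^d}<\infty$ for all $t>0$.

\subsection{Non-existence of a strong solution}
If $X$ and $Y$ solve the equation with the same noise, then $(X,X-Y)$ has the space-time generator
\[
 \cL=\partial_t+\tfrac12\sigma^2\Delta_x+\sigma\vartheta\,\nabla_x\cdot\nabla_z+\tfrac12\vartheta^2\Delta_z,\qquad\vartheta=\sigma(t,x)-\sigma(t,x-z).
\]
For $x_0\in K$ and $z\ne0$, put
\[
 V=t+|x-x_0|^2,\qquad\Psi(t,x,z)=t^{-3/4}\,V\,|z|^{-1/2}.
\]
The function $\Psi$ is invariant under parabolic scaling about $x_0$. We turn it into a Lyapunov function by the perturbed test function method of \cite{PSV}.

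\begin{Lemma}\label{lem:lyapunov}
The $n_k$ can be chosen such that the following holds for every $x_0\in K$. There is a continuous function $\varphi$ on $\{t>0,\ z\ne0\}$, of class $C^{1,2}$ for $t$ in each $I_k$, such that $|\varphi|\le1$ and $\widetilde\Psi=e^{-\varphi}\Psi$ satisfies
\[
 \cL\widetilde\Psi\le\frac{C-\widetilde\Psi}{4t}.
\]
\end{Lemma}
\begin{proof}
Let $t\in I_k$ and $\omega=\vartheta^2/|z|^2$. Direct differentiation gives
\[
 \frac{\cL\Psi}{\Psi}=-\frac3{4t}+\frac{1+2du}{V}-\frac{\sigma\vartheta\,(x-x_0)\cdot z}{V|z|^2}-\frac{2d-5}{8}\,\omega.
\]
The third term is at most $\sigma\sqrt{\omega/V}\le\omega/16+8u/V$. Since $d\ge3$ and $u\ge1$, it follows that
\begin{equation}\label{LPsi}
 \frac{\cL\Psi}{\Psi}\le-\frac3{4t}+q_k(\zeta_k(t),x,z),\qquad q_k:=\frac{(2d+9)u_k}{4^{-k-1}+|x-x_0|^2}-\frac{\omega_k}{16}.
\end{equation}
Note that $4^k\le1/t$. By Lemma \ref{lem:profile} and \eqref{choice}, there are three cases:
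\begin{enumerate}
\item If $|x-x_0|\ge r_k$, then $\langle q_k\rangle\le R^2/(4r_k^2)\le1/(4t)$.
\item If $|x-x_0|<r_k$ and $|z|\le\beta r_k$, then $\langle q_k\rangle\le R^24^k-\Gamma/(16r_k^2)=0$.
\item If $|x-x_0|<r_k$ and $|z|>\beta r_k$, then $\langle q_k\rangle\le R^2/t$ and $\Psi\le C$.
\end{enumerate}

To replace $q_k$ by its average in \eqref{LPsi}, define
\[
 \varphi(t,x,z)=\int_{4^{-k-1}}^t\big(q_k(\zeta_k(t'),x,z)-\langle q_k\rangle(x,z)\big)\,dt',\qquad t\in I_k.
\]
The integral over each of the $n_k$ periods vanishes. In particular, $\varphi$ vanishes at both ends of $I_k$, so it is continuous in $t>0$.

For $i+j\le2$, we have $|z|^j|D_x^iD_z^jq_k|\le C_k$, uniformly in $x_0$. For $|z|\ge1$, this is immediate from Lemma \ref{lem:profile}(a). For $|z|\le1$, it follows from the representation
\[
 \omega_k=\Big(\int_0^1\nabla\sigma_k(\zeta,x-\theta z)\cdot\frac z{|z|}\,d\theta\Big)^2.
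\]
Only an incomplete period contributes to $\varphi$, and hence $|z|^j|D_x^iD_z^j\varphi|\le C_k/n_k$ for $i+j\le2$.

Every $z$-derivative in $\cL$ comes with a factor $\vartheta$, and $|\vartheta|\le C_k|z|$. Also, $|\nabla_x\Psi|+|z||\nabla_z\Psi|\le C_k\Psi$. The product rule and \eqref{LPsi} therefore give
\[
 \frac{\cL\widetilde\Psi}{\widetilde\Psi}\le\frac{\cL\Psi}{\Psi}-\partial_t\varphi+\frac{C_k}{n_k}\le-\frac3{4t}+\langle q_k\rangle+\frac{C_k}{n_k},
\]
where $C_k$ depends on neither $x_0$ nor $n_k$. Choose $n_k$ so large that $|\varphi|\le1$ and $C_k/n_k\le4^{k-1}\le1/(4t)$. The three cases above now give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $u$ be given by \eqref{controller} and Lemma \ref{lem:lyapunov}. Let $(X,W)$ be a solution with $x_0\in K$. As in \cite{LZ}, we first condition on the late increments of the noise, that is, on the $\sigma$-field $\cG_\eps$ generated by $W_t-W_\eps$, $\eps\le t\le T$.

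Let $Y_\eps$ be a copy of $X_\eps$ that is independent of everything else. Let $Y$ solve the equation on $[\eps,T]$ from $Y_\eps$, with the same $W$. The coefficient is Lipschitz on this interval, and $X_\eps$ is independent of $\cG_\eps$. Hence, given $\cG_\eps$, the variables $X_T$ and $Y_T$ are independent with a common law $\mu_\eps$.

By \eqref{gauss} and scaling, $\E\Psi(\eps,X_\eps,X_\eps-Y_\eps)\le C$ uniformly in $\eps$. The difference $X-Y$ does not hit $0$, since $\log|X-Y|$ has bounded drift and diffusion coefficients on $[\eps,T]$. By Lemma \ref{lem:lyapunov}, the process
\[
 t^{1/4}\big(\widetilde\Psi(t,X_t,X_t-Y_t)-C\big),\qquad\eps\le t\le T,
\]
is a local supermartingale, and it is bounded below. Fatou's lemma gives
\[
 \E\iint|x-y|^{-1/2}\mu_\eps(dx)\mu_\eps(dy)=\E|X_T-Y_T|^{-1/2}\le C\,T^{-1/4}.
\]
As $\eps=1/n\downarrow0$, the $\sigma$-fields $\cG_\eps$ increase to the one generated by $W$. By martingale convergence, $\mu_\eps$ a.s.\ converges weakly to the conditional law $\mu$ of $X_T$ given $W$. The double integral is lower semicontinuous under weak convergence, so the same bound holds for $\mu$. Thus $\mu$ a.s.\ has no atoms. In particular, the solution is not strong, and $K\subset\Sigma(u)$.

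Finally, let $\dist(x_0,K)=2\ell>0$. For $x\in B(x_0,\ell)$ and $r_k\le\ell/(6\sqrt d)$, the argument of every summand of $u_k$ has modulus at least $\ell/(2r_k)$. Since $|\nabla U(y)|\le d\,U(y)/|y|$, we get $|\nabla u_k|\le2d\kappa_0/\ell$. So $\sigma$ is Lipschitz on $B(x_0,\ell)$, uniformly in $t>0$. Two solutions with the same noise therefore agree until they leave this ball, which happens at a positive time. They also agree afterwards, by the Lipschitz property on each $[\eps,T]$. Theorem \ref{thm:yw} gives $x_0\notin\Sigma(u)$.
\end{proof}

\appendix
\section{The classical theorems}

\subsection{Krylov's theorems}
For the following statements, see \cite[Chapter 2]{Kr0}.
\begin{Theorem}\label{thm:krylov}
Let $f$ be bounded and Borel, and let $u$ be Borel with $\gamma_1\le u\le\gamma_2$. Then the SDE in \eqref{sde} has a solution for every initial law. Every solution satisfies
\[
 \E\int_0^T|F(t,X_t)|\,dt\le C\|F\|_{L^{d+1}(\R^{1+d})}
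\]
for all Borel $F$, where $C=C(d,\gamma_1,\gamma_2,T,\|f\|_\infty)$. It\^o's formula holds for $v(t,X_t)$ if $v\in W^{1,2}_p$ with $d+2<p<\infty$.
\end{Theorem}

\subsection{The Yamada-Watanabe construction}
See \cite[Section 5.3.D]{KS}.
\begin{Theorem}\label{thm:yw}
Let $(X,W)$ solve \eqref{sde}, and let $\Pi_w$ be the conditional law of $X$ given $W=w$. The restriction of $\Pi_w$ to paths on $[0,t]$ is a.s.\ a measurable function of $w|_{[0,t]}$. Under $\Pi_w(dx)\Pi_w(dy)\fP(W\in dw)$, both $(x,w)$ and $(y,w)$ are solutions with respect to the usual augmentation of the canonical filtration. For any initial law, weak existence and pathwise uniqueness imply strong existence.
\end{Theorem}

\subsection{Shen's extrapolation theorem}
The result is due to \cite{Sh}. For the version on spaces of homogeneous type, see \cite[Theorem 3.14 and Section 5]{AM}. For a parabolic ball $P=(t-r^2,t+r^2)\times B(x,r)$, let $mP$ be the one with the same centre and radius $mr$.
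\begin{Theorem}\label{thm:shen}
Let $\cS$ be a linear operator on $L^2(\R^{1+d})$ of norm at most $C_0$. Suppose that
\[
 \|\cS F\|_{L^\infty(P)}\le C_0\Big(\frac1{|2P|}\int_{2P}|\cS F|^2\Big)^{1/2}
\]
for every parabolic ball $P$ and every bounded, compactly supported $F$ that vanishes on $4P$. Then $\|\cS F\|_p\le C(d,p,C_0)\|F\|_p$ for $2<p<\infty$ and all bounded, compactly supported $F$.
\end{Theorem}

\end{document}
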